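# Deconvolution with a dependent noise: when convex order is all that can be tested

Claude

*Autonomous unpublished manuscript*

**Abstract:** A random variable $Y$ is observed through $X=Y+Z$. The noise $Z$ has a known distribution but may depend on $Y$ in any way, and all means are finite. To test the distribution of $Y$ one must know which laws are those of a sum with given margins. We show that a classical necessary condition, an inequality in convex order, is sufficient in two situations, both on the line and on the integers. Its defect is then exactly the Wasserstein distance to the null hypothesis. In the first situation each summand is less dispersed than a log-concave law which is itself less dispersed than $X$. The noise may be unbounded and the number of summands is arbitrary. In the second the noise is carried by a bounded interval, inside which its density is at least one eighth (one quarter on the integers) of the sum of the total variations of the densities of $X$ and $Y$. Both constants are optimal. We deduce a test which is valid under any dependence and which, in these two situations, is consistent against every alternative that can be detected at all.

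## Contents

1. Introduction
2. Method
3. Some particular cases
4. Illustrations
5. Appendix: Two lemmas on the integers

## 1. Introduction

We observe independent copies of

$$X=Y+Z, \tag{1.1}$$

where the noise $Z$ has a known law $G$, and we wish to decide whether $Y$ has a given law $F_0$. The variables may be real or integer valued. Nothing is assumed about the joint law of $Y$ and $Z$.

For an independent noise, tests were constructed in (1), (7) and (9). Pommeret (16) proposed a polynomial test which does not use the convolution formula, and pointed out that it reaches two further cases, discrete variables and a dependent noise. In the dependent case his null hypothesis prescribes the conditional law of $Y$ given $Z$, hence the whole joint law. A rejection may then be due to the dependence rather than to the law of $Y$. If the dependence is left free, the null hypothesis says that the law $H$ of $X$ belongs to

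$$\mathcal D(F_0,G)=\{\text{law of } Y+Z:\ Y\sim F_0,\ Z\sim G\}.$$

To know what can be tested is to describe this set.

This question goes back to Kolmogorov (see (23)). The extreme values of $H(x)$ at one point were found in (12) and (18), and they are used to bound the distribution of treatment effects (5). Much less is known about the whole law. There are two classical necessary conditions, (14) and (2). With $U$ uniform on $(0,1)$ and $\le_{cx}$ the convex order, they read

$$X\le_{cx}F_0^{-1}(U)+G^{-1}(U), \tag{1.2}$$

$$H^{-1}(U)-F_0^{-1}(U)\le_{cx}Z, \tag{1.3}$$

and the second implies the first. Condition (1.2) is not sufficient even for two uniform margins, where arithmetic obstructions appear (13).

Exact criteria have been obtained for special shapes. The problem is one of joint mixability (21), which is solved for densities that are monotone in the same direction and for elliptical laws of a common type (20). For standard uniform margins, (13) treats three or more summands, and unimodal sums of two. Further classes of sums of two uniform variables, and a characterization by joint tail bounds, are given in (3), and a discrete uniform case is settled in (11). For Gaussian margins, sufficient conditions are given in (8).

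We prove that the convex order conditions are sufficient in two nonparametric settings.

- Theorem 2.1 shows that (1.2) is sufficient for arbitrary log-concave margins, as soon as $X$ is more dispersed than each of them. The independent sum always has this property. The theorem holds for any number of summands, and it also covers arbitrary margins that are less dispersed than a log-concave $X$.
- Theorem 2.2 shows that (1.3) is sufficient when the noise is bounded and its density exceeds an explicit multiple of the total variations of the other two densities. No shape is imposed, and the multiple is the best possible. For any other noise the theorem bounds the error in terms of these total variations.

In both settings we obtain a formula for the distance from $H$ to $\mathcal D(F_0,G)$, and its empirical version is our test statistic. For instance, let the noise be log-concave and more dispersed than $F_0$, or uniform with $F_0$ not too concentrated. Then for *every* law $F$, data from the convolution $F*G$ either are rejected with probability tending to one, or are exactly reproduced by $F_0$ and a dependent noise. We do not describe $\mathcal D(F_0,G)$ in full: outside our conditions (1.3) can fail to be sufficient.

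Section 2 contains the two theorems and the test. Section 3 specializes them to usual noises. Section 4 returns to an example of (16) and examines the assumptions. Two lemmas on integer valued variables, on which the proofs rest, are proved in the Appendix.

## 2. Method

### 2.1. A necessary condition

All laws have a finite mean and are identified with their distribution functions. In the *continuous case* they are laws on $\mathbb R$ and $\mu$ is the Lebesgue measure; densities are assumed only where they are mentioned. In the *discrete case* they are laws on $\mathbb Z$ and $\mu$ is the counting measure. We write

$$W(F,F')=\int|F-F'|\,dx=\int_0^1|F^{-1}-F'^{-1}|\,du$$

for the Wasserstein distance, which is the minimum of $\mathbb E|Y-Y'|$ over couplings. A random variable may stand for its law in this notation. Put

$$e(A,B)=\sup_{t\in\mathbb R}\{\mathbb E|A-t|-\mathbb E|B-t|\}.$$

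Letting $t\to\pm\infty$ gives $e(A,B)\ge|\mathbb EA-\mathbb EB|$, and $e(A,B)=0$ if and only if $A\le_{cx}B$. A concave 1-Lipschitz function with finitely many linear pieces has the form $k(x)=c+\lambda x-\sum_j m_j|x-t_j|$, with $m_j\ge0$ and $|\lambda|+\sum m_j\le1$. Hence

$$\mathbb Ek(A)\ge\mathbb Ek(B)-e(A,B). \tag{2.1}$$

For three laws $F,G,H$ define

$$\delta(F,G,H)=\min\{\mathbb E|X-Y-Z|:\ Y\sim F,\ Z\sim G,\ X\sim H\},$$

$$\Delta(F,G,H)=e\big(H^{-1}(U)-F^{-1}(U),Z\big)=\sup_t\Big\{\int|H(y+t)-F(y)|\,dy-\mathbb E|Z-t|\Big\}.$$

The minimum is attained, by weak compactness of the set of couplings. Gluing couplings shows that $\delta$ is the $W$-distance from $H$ to $\mathcal D(F,G)$, and it vanishes exactly on this set. The explicit quantity $\Delta$ vanishes exactly when (1.3) holds for $F$. The functions $e$, $\delta$ and $\Delta$ are 1-Lipschitz for $W$ in each argument.

For any coupling we have

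$$\int|H(y+t)-F(y)|\,dy\le\mathbb E|X-t-Y|\le\mathbb E|Z-t|+\mathbb E|X-Y-Z|.$$

Therefore

$$\Delta\le\delta. \tag{2.2}$$

We now look for the reverse inequality.

### 2.2. Log-concave laws

For $0<t<1$ let $\Psi_F^s(t)=F(F^{-1}(t)+s)$. In the continuous case $s$ ranges over $(0,\infty)$. In the discrete case $s=1$, and in this definition and the proof of Lemma 2.1 distribution functions are interpolated linearly between the integers.

We say that $F$ is *less dispersed* than $H$, and write $F\preceq H$, if $\Psi_H^s\le\Psi_F^s$ for all $s$. In the continuous case this is the usual dispersive order: $H^{-1}-F^{-1}$ is nondecreasing. Indeed $\Psi^s_F(t)\ge t'$ means $F^{-1}(t')-F^{-1}(t)\le s$.

A law is *log-concave* if its density with respect to $\mu$ is log-concave (on $\mathbb Z$, with no gap in its support). We write

$$F\lhd H\quad\text{if}\quad F\preceq L\preceq H\ \text{ for some log-concave law } L.$$

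This holds in particular if $F\preceq H$ and one of the two laws is log-concave. Part (a) of the next lemma is classical (10).

**Lemma 2.1.** *(a) If $L$ is log-concave, then $L\preceq L*K$ for every law $K$.*

*(b) Let $F\lhd H$, and let $y$ satisfy $F(y)>0$ and $F(y+s)<1$. There is $\beta>0$ such that*

$$F(y+s)-H(x+s)\ge\beta\,\big(F(y)-H(x)\big)\quad\text{for all }x. \tag{2.3}$$

*In the discrete case $x$ and $y$ are integers.*

*Proof.* Let $L$ be log-concave with density $\ell$ (a step function in the discrete case), and put $\Psi=\Psi_L^s$. The derivative of $\Psi$ at $t=L(x)$ is $\ell(x+s)/\ell(x)$, which is nonincreasing. Thus $\Psi$ extends to a continuous concave function on $[0,1]$, with $\Psi(1)=1$.

If $L\preceq H$, then

$$H(x+s)\le\Psi(H(x))\quad\text{for all }x. \tag{2.4}$$

This is clear if $H(x)=1$. Otherwise, for $H(x)<t<1$ we have $H^{-1}(t)>x$, so that $H(x+s)\le\Psi_H^s(t)\le\Psi(t)$, and we let $t\downarrow H(x)$.

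In particular (2.4) holds for $H=L$. By Jensen's inequality it holds for $H=L*K$. This function is continuous, and taking $x=H^{-1}(t)$ gives (a).

For (b), let $F\preceq L\preceq H$ and $t=F(y)\in(0,1)$. Since $F^{-1}(t)\le y$, we have $\Psi(t)\le\Psi_F^s(t)\le F(y+s)<1$. Let $\beta$ be the slope of a supporting line of $\Psi$ at $t$. It is positive because $\Psi(1)=1$. By (2.4),

$$H(x+s)\le\Psi(t)+\beta(H(x)-t)\le F(y+s)+\beta(H(x)-F(y)).\qquad\square$$

A *splitting* is a family $\xi=(\xi_1,\dots,\xi_m)$ of nondecreasing functions on $\mathbb R$ with $\sum_i\xi_i(x)=x$. Each $\xi_i$ is then 1-Lipschitz.

**Theorem 2.1.** *In the continuous or the discrete case, assume that $F_i\lhd H$ for $i=1,\dots,m$. Let $X\sim H$ and $S=\sum_iF_i^{-1}(U)$.*

*(i) The minimum of $\mathbb E|X-Y_1-\dots-Y_m|$ over all couplings with $Y_i\sim F_i$ equals $e(X,S)$.*

*(ii) $H$ is the law of a sum $Y_1+\dots+Y_m$ with $Y_i\sim F_i$ if and only if $X\le_{cx}S$. One can then take $Y_i=\xi_i(X)$, where $\xi$ is a random splitting independent of $X$.*

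*(iii) For $m=2$ we have $\delta(F_1,F_2,H)=\Delta(F_1,F_2,H)$.*

*Proof.* We first construct a random splitting $\xi$, independent of $X$, such that

$$\sum_iW(\xi_i(X),F_i)\le e(X,S). \tag{2.5}$$

Fix $\eta>0$. Take $s=\eta/2$ in the continuous case and $s=1$ in the discrete case. Let $X'=\lceil X/s\rceil$. Let $Y_i'$ be the point nearest to $\lceil F_i^{-1}(U)/s\rceil$ in an interval $[a_i,b_i]$ whose endpoints belong to the support of that variable. If these intervals are large enough, $W(sX',H)$ and all the $W(sY_i',F_i)$ are at most $\eta$.

The distribution function of $X'$ at an integer $x$ is $H(sx)$. That of $Y_i'$ at an integer $y\in[a_i,b_i)$ is $F_i(sy)$, which lies in $(0,1)$. By (2.3), Lemma 5.1 of the Appendix applies to $Y_i'-a_i$ and $X'-\sum a_i$. Undoing the translation and the scaling, we obtain a random splitting $\xi^\eta$, independent of $X$, with

$$\sum_iW(\xi_i^\eta(sX'),sY_i')\le e(X,S)+(m+1)\eta .$$

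Since $\sum_i|\xi_i^\eta(x)-\xi_i^\eta(x')|=|x-x'|$, the splitting $\xi^\eta$ satisfies (2.5) up to an error $2(m+1)\eta$.

The functions $\xi_i^\eta$ are 1-Lipschitz, and $\mathbb E|\xi_i^\eta(0)|\le\mathbb E|\xi_i^\eta(X)|+\mathbb E|X|$ stays bounded as $\eta\to0$. Their laws are therefore tight for locally uniform convergence. A limit point $\xi$ is a random splitting, and $\xi^\eta_i(X)$ converges in law to $\xi_i(X)$ along the subsequence. Fatou's lemma gives (2.5).

Next, every $t\in\mathbb R$ can be written as $\sum t_i$ with $F_i^{-1}(u)\le t_i\le F_i^{-1}(u+)$. Here $u=\mathbb P(S\le t)$, with the conventions $F_i^{-1}(0)=-\infty$ and $F_i^{-1}(1+)=+\infty$. The variables $F_i^{-1}(U)-t_i$ then have a common sign, so that

$$\mathbb E|S-t|=\sum_i\mathbb E|Y_i-t_i|. \tag{2.6}$$

By the triangle inequality, any coupling satisfies $\mathbb E|X-t|\le\mathbb E|S-t|+\mathbb E|X-\sum Y_i|$. The minimum in (i) is thus at least $e(X,S)$. Coupling each $Y_i$ optimally with $\xi_i(X)$ and using (2.5) gives equality. Part (ii) follows from (i) and (2.5).

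For (iii), let $v=H^{-1}(U)-F_1^{-1}(U)$. By the definition of $\Delta$ and by (2.6),

$$\mathbb E|X-t|\le\mathbb E|Y_1-t_1|+\mathbb E|v-t_2|\le\mathbb E|S-t|+\Delta .$$

Hence $\delta=e(X,S)\le\Delta$, and (2.2) concludes. $\square$

**Remark 2.1.** Independent log-concave variables are stochastically increasing in their sum (4). The couplings in (ii) have the same property, so adding it to the model would create no new testable restriction in this setting.

Also, $\delta$ and $\Delta$ are unchanged when $(X,Y,Z)$ is replaced by $(Y,X,-Z)$. Hence $\delta=\Delta$ holds as well when the laws of $X$ and of $-Z$ are both $\lhd F$.

### 2.3. Densities of bounded variation

In Theorem 2.1, on the line, $H^{-1}-F^{-1}$ is monotone. The next result allows it to oscillate. Let $V(f)$ be the total variation of $f$ on the whole of $\mathbb R$ or $\mathbb Z$. For a unimodal density it equals $2\sup f$.

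**Theorem 2.2.** *Assume that $F$ and $H$ have densities $f$ and $h$ of bounded variation. Let $g$ be the density of the absolutely continuous part of $G$ with respect to $\mu$. Put*

$$\tau=\frac{V(f)+V(h)}{\kappa},$$

*where $\kappa=8$ in the continuous case and $\kappa=4$ in the discrete case. For all $a<b$ (integers in the discrete case),*

$$0\le\delta-\Delta\le2\,\mathbb E\,\mathrm{dist}(Z,[a,b])+\frac{b-a}2\int_{(a,b)}(\tau-g)_+\,d\mu. \tag{2.7}$$

*In particular, if $G$ is carried by $[a,b]$ and $g\ge\tau$ on $(a,b)$, then $\delta=\Delta$, and*

$$H\in\mathcal D(F,G)\iff H^{-1}(U)-F^{-1}(U)\le_{cx}Z .$$

*In each case this equivalence is false for any larger value of $\kappa$.*

*Proof.* Write $V=V(f)+V(h)$.

*Step 1: finitely supported laws on $\mathbb Z$.* For $\psi:\mathbb Z\to\mathbb R$, let $M(\psi)$ be the maximum of $\mathbb E\psi(X-Y)$ over the couplings of $H$ and $F$. The quantity $\delta$ is the minimum of $W(X-Y,G)$ over these couplings. The dual formula for $W$ and the finite-dimensional minimax theorem therefore give a 1-Lipschitz function $\psi$ with

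$$\delta=\mathbb E\psi(Z)-M(\psi).$$

Let $\hat\psi$ be equal to $\psi$ outside $[a,b]$, and on $[a,b]$ to the least concave majorant of the restriction of $\psi$. The function $d=\hat\psi-\psi$ is 2-Lipschitz and vanishes outside $(a,b)$. Its zeros divide $[a,b]$ into intervals $[a',b']$ on which $\hat\psi$ is a chord of $\psi$. On such an interval,

$$0\le d(z)\le\frac{2(z-a')(b'-z)}{b'-a'}\le\frac{b-a}2 .$$

Let $z^*$ be the point of $[a,b]$ nearest to $z$, and put $k(z)=\hat\psi(z^*)-|z-z^*|$. This function is concave and 1-Lipschitz, and $k\le\hat\psi\le k+2\,\mathrm{dist}(\cdot,[a,b])$. Using the coupling $(H^{-1}(U),F^{-1}(U))$ and (2.1), we get

$$M(\hat\psi)\ge\mathbb Ek(Z)-\Delta\ge\mathbb E\psi(Z)+\sum_zd(z)g(z)-2\,\mathbb E\,\mathrm{dist}(Z,[a,b])-\Delta. \tag{2.8}$$

We compare $M(\hat\psi)$ with $M(\psi)$ by applying Lemma 5.2 of the Appendix to the intervals $[a',b']$, one after another. Let $\Sigma$ be the sum of $d$ over $[a',b']$, and let $I,J$ be integer intervals with $I-J\subset(a',b')$. We couple uniform variables $X'$ on $I$ and $Y'$ on $J$ in two ways.

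If they are independent, then $\mathbb P(X'-Y'=z)\le1/\max(|I|,|J|)\le\frac12(1/|I|+1/|J|)$. So the lemma applies with $r=\Sigma/4$.

Alternatively, let $X'$ and $Y'$ be the integers nearest to $\min I-\frac12+|I|U$ and to $\max J+\frac12-|J|U$. Before rounding, the difference is uniform on a subinterval of $[a',b']$ of length $|I|+|J|$. Rounding changes it by at most 1. The linear interpolation of $d$ has integral $\Sigma$ on $[a',b']$, so that

$$\mathbb Ed(X'-Y')\le\frac{\Sigma}{|I|+|J|}+2\le\frac{\Sigma+2(b'-a')}{|I|+|J|}\le\frac{\Sigma+2(b'-a')}4\Big(\frac1{|I|}+\frac1{|J|}\Big).$$

So the lemma also applies with $r=(\Sigma+2(b'-a'))/8$.

Summing over the intervals and using (2.8), the first choice of $r$ gives (2.7) with $\kappa=4$. The second gives

$$\delta-\Delta\le2\,\mathbb E\,\mathrm{dist}(Z,[a,b])+\frac{b-a}2\sum_{a<z<b}\Big(\frac V8-g(z)\Big)_++\frac{V(b-a)}4. \tag{2.9}$$

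*Step 2: general laws on $\mathbb Z$.* Project the three variables on $[-K,K]$ and let $K\to\infty$. The laws converge in $\ell^1$ and for $W$. Both inequalities pass to the limit.

*Step 3: the continuous case.* Translating $X$ and $Z$, we may take $a=0$. Put $s=b/N$ and apply (2.9) to $\lceil X/s\rceil$, $\lceil Y/s\rceil$, $\lceil Z/s\rceil$ and the interval $[0,N]$.

Since $\int|f(x+s)-f(x)|\,dx\le sV(f)$, and likewise for $h$, the two discrete total variations add up to at most $sV$. The term of index $z$ in the sum is then at most $\int_{(z-1)s}^{zs}(\tau-g)_+$. Multiply (2.9) by $s$. Its last term becomes at most $sVb/4$, and letting $N\to\infty$ gives (2.7).

*Step 4: the constants.* Let $F=H$ be uniform on $[0,1]$ and let $G$ be uniform on $[-c,c]$, with $c>1$. Then $\Delta=0$, while $\delta>0$ because $|X-Y|\le1$. Here $g=V/(8c)$, so no $\kappa>8$ is admissible.

On $\mathbb Z$, let $X=Y=0$ and let $G$ be symmetric on $\{-1,0,1\}$ with $g(0)=1/c$. Again $\Delta=0<\delta$, and $g(0)=V/(4c)$. $\square$

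**Remark 2.2.** One may read $Y$ and $X$ as the outcomes without and with a treatment, with densities of bounded variation. Theorem 2.2 then decides which laws, among those carried by a bounded interval with density at least $\tau$ inside it, are possible for the individual effect $X-Y$. They are exactly those that dominate the quantile effect in convex order.

### 2.4. The test

Let $(Y_j,Z_j)$, $j\le n$, be i.i.d. pairs with $Z_j\sim G$. Let $\hat H_n$ be the empirical law of the observations $X_j=Y_j+Z_j$. To test $\mathcal H_0:Y\sim F_0$ we use

$$T_n=\Delta(F_0,G,\hat H_n)=\sup_t\Big\{\int|\hat H_n(y+t)-F_0(y)|\,dy-\mathbb E|Z-t|\Big\}.$$

Let $\hat F_n$ and $\hat G_n$ denote the empirical laws of samples of size $n$ from $F_0$ and from $G$. Let $c_n$ be the sum of the $(1-\alpha/2)$-quantiles of $W(\hat F_n,F_0)$ and of $W(\hat G_n,G)$. It involves only known laws and can be simulated. We reject when $T_n>c_n$.

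Put $J(F)=\int\sqrt{F(1-F)}\,dx$, which is finite when $F$ has a moment of order larger than 2.

**Theorem 2.3.** *Let $H$ be the law of the observations and $\Delta=\Delta(F_0,G,H)$.*

*(i) The test has level at most $\alpha$, for every $n$ and every dependence between $Y$ and $Z$.*

*(ii) If $\Delta>0$, its power tends to one. Moreover $c_n\le2(J(F_0)+J(G))/(\alpha\sqrt n)$, and when $\Delta>c_n$,*

$$\mathbb P(T_n\le c_n)\le\frac{J(H)}{\sqrt n\,(\Delta-c_n)} .$$

*(iii) Assume that $F_0\lhd H$ and $G\lhd H$, or that Theorem 2.2 applies with a vanishing right side in (2.7). Then $\Delta$ is the distance from $H$ to $\mathcal D(F_0,G)$. If $\Delta=0$, no test of $\mathcal H_0$ with level $\alpha$ under every dependence has power above $\alpha$ against $H$, for any $n$.*

*(iv) The assumption of (iii) holds for $H=F*G$, whatever the law $F$, in each of the following cases:*

- *$G$ is log-concave and $F_0\preceq G$;*
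- *$G$ is uniform on a real interval of length $l$, and $F_0$ has a density with $V(f_0)\le6/l$;*
- *in the discrete case, $G$ is uniform on $l\ge2$ consecutive integers and $V(f_0)\le2/l$.*

*Proof.* Under $\mathcal H_0$, take for $\hat F_n$ and $\hat G_n$ the empirical laws of the $Y_j$ and of the $Z_j$. Then $\hat H_n\in\mathcal D(\hat F_n,\hat G_n)$, so $\Delta(\hat F_n,\hat G_n,\hat H_n)=0$. Hence $T_n\le W(\hat F_n,F_0)+W(\hat G_n,G)$, and (i) follows by a union bound.

For (ii), we have $T_n\ge\Delta-W(\hat H_n,H)$ and

$$\mathbb E|\hat H_n-H|\le\min\Big\{2H(1-H),\sqrt{H(1-H)/n}\Big\}$$

at every point. Thus $\mathbb EW(\hat H_n,H)$ tends to zero and is at most $J(H)/\sqrt n$. The same is true for $F_0$ and $G$. Markov's inequality gives all the claims.

In (iii) we have $\delta=\Delta$ by Theorem 2.1 or 2.2. If this number is zero, $H$ is the law of the observations under some joint law satisfying $\mathcal H_0$.

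In the first case of (iv), Lemma 2.1(a) gives $F_0\preceq G\preceq H$. In the other two, $V(h)\le V(g)=2/l$, so that $\tau\le1/l$. $\square$

Thus, under the conditions of (iii) and with bounded $J$, a distance of order $n^{-1/2}$ from $\mathcal D(F_0,G)$ is detected, however smooth the noise. No bandwidth and no number of components has to be chosen.

## 3. Some particular cases

We call $H$ *compatible* when $H\in\mathcal D(F_0,G)$.

### 3.1. Continuous positive case

Let $G$ be exponential with mean $\sigma$, so that $1-\Psi_G^s(t)=e^{-s/\sigma}(1-t)$. A law $F_0$ on $[0,\infty)$ satisfies $F_0\preceq G$ if

$$1-F_0(y+s)\le e^{-s/\sigma}(1-F_0(y)),\qquad y\ge0,\ s>0. \tag{3.1}$$

This holds when its hazard rate is at least $1/\sigma$. If $F_0$ is exponential with mean $\theta\le\sigma$, then $F*G$ is compatible if and only if it is dominated in convex order by the exponential law with mean $\theta+\sigma$. In particular a constant signal equal to $\theta$ cannot be distinguished from the null hypothesis.

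### 3.2. Continuous bounded case

Let $G$ be uniform on an interval of length 1, as for a rounding error. Every unimodal null density bounded by 3 satisfies Theorem 2.3(iv). This includes all normal laws with standard deviation at least $0.14$. For such a null hypothesis and every $F$, the law $F*G$ is compatible if and only if (1.3) holds.

For two standard uniform margins, Theorem 2.1 says that (1.2) is sufficient when $h\le1$. This special case can also be obtained by duality from the one-dimensional sup-convolution inequality of (6); see also (3), and (11) for a discrete version.

### 3.3. Discrete case

Let $G$ be geometric, with $g(z)=(1-p)p^z$ on $\mathbb N$. A law $F_0$ on $\mathbb N$ satisfies $F_0\preceq G$ if $1-F_0(y+1)\le p(1-F_0(y))$ for all $y\ge-1$.

If $G$ and $F_0$ are Poisson with means $\lambda\ge\theta$, then $F_0\preceq G$ by Lemma 2.1(a).

In both cases (1.2) decides the compatibility of every $F*G$. For example, if $N$ is Poisson with mean 1, then $N+1$ has the law of a sum of two Poisson variables with mean 1.

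### 3.4. Gaussian case

Let $G=N(0,\sigma^2)$ and $F_0=N(0,\theta^2)$. If $\theta\le\sigma$, then for every $F$,

$$F*G\ \text{is compatible}\iff F*G\le_{cx}N\big(0,(\theta+\sigma)^2\big). \tag{3.2}$$

So no signal law $F\le_{cx}N(0,\theta^2+2\theta\sigma)$, observed with independent noise, can be detected.

Taking $\theta=\sigma=1$, every real variable dominated in convex order by $N(0,3)$ is a sum of three standard normal variables. The theorem of (8) requires domination by the standard normal law, and holds in every dimension.

If $\theta>\sigma$, Theorem 2.1 and Remark 2.1 give $\delta=\Delta$ whenever $H^{-1}-F_0^{-1}$ is monotone. For other laws $H$ with a density of bounded variation we have only an approximation. If $\tau\sigma<1$, the choice $b=-a=\sigma\sqrt{2\log(1/(\tau\sigma))}$ in (2.7) gives

$$0\le\delta-\Delta\le\tau\sigma^2\Big(2+4\log\frac1{\tau\sigma}\Big).$$

For bounded $\tau$ and small $\sigma$ this is negligible compared with the size $\sigma$ of the noise.

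## 4. Illustrations

The following examples are exact, and no simulation is involved.

**An alternative which satisfies the null hypothesis.** In the first model of (16), $Y$ is exponential with mean 1 and $Z$ is $\chi^2_1$. The first alternative is presented there as a mixture instead of a convolution. Both of its components are exponential with mean 2, so $H$ is that exponential law, which is log-concave.

We have $F_0\preceq H$. The $\chi_1^2$ density satisfies $g(z+s)\le e^{-s/2}g(z)$ for $z>0$, so the criterion (3.1) gives $G\preceq H$. Theorem 2.1 therefore applies, although $G$ is not log-concave.

The variable $H^{-1}(U)-F_0^{-1}(U)$ is exponential with mean 1. It has the law of the average of two independent copies of $Z$, and (1.3) follows from Jensen's inequality. Hence this alternative is exactly of the form (1.1), with the null margins and a dependent noise.

**The assumptions of Theorem 2.1.** The dispersion condition cannot be relaxed by any factor. Let $Y$, $Z$ and $E$ be exponential with mean 1, and let $X=cE+2-c$ with $0<c<1$. Then $X\le_{cx}2E$. But $X$ has a lighter tail than $Y$, which is impossible if $X=Y+Z$.

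Log-concavity cannot be dropped either. Let $Y$ and $Z$ be uniform on $\{0,1\}$, regarded as real variables, and let $X$ be uniform on $\{1/2,3/2\}$. Then $X$ is as dispersed as $Y$ and $Z$ and satisfies (1.2), but it is not integer valued.

**The remainder in Theorem 2.2.** Let $F=H$ have a compactly supported density, as smooth as we like, and let the noise be centered and unbounded. Then $\Delta=0<\delta$. For an unbounded noise, regularity alone cannot replace the dispersion condition.

## 5. Appendix: Two lemmas on the integers

### Scheduling lemma

We treat the unit increments of the summands as jobs to be ordered. The pooling step in the proof is the one familiar from ironing (15), from the sequencing of chains of jobs (19), and from the prevailing charge argument for the Gittins index (22). Here the weights are supplied by the supporting lines of Lemma 2.1.

**Lemma 5.1.** *Let $F_i$ be a law on $\{0,\dots,N_i\}$, for $i=1,\dots,m$, and let $X\sim H$ be integer valued. Assume that for $0\le y\le N_i-2$ there is $\beta_{i,y}>0$ with*

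$$F_i(y+1)-H(x+1)\ge\beta_{i,y}\big(F_i(y)-H(x)\big),\qquad x\in\mathbb Z. \tag{5.1}$$

*Then there is a random splitting $\xi$, independent of $X$, such that $\sum_iW(\xi_i(X),F_i)\le e(X,S)$, where $S=\sum_iF_i^{-1}(U)$.*

*Proof.* Let $N=\sum N_i$, and let $x^*$ be the point of $[0,N]$ nearest to $x$. Put

$$\varepsilon=e(X,S)-\mathbb E|X-X^*| .$$

*Step 1: schedules.* A *job* is a pair $j=(i,y)$ with $0\le y<N_i$. A *schedule* is a bijection $\pi$ from the jobs onto $\{0,\dots,N-1\}$ which is increasing in $y$ for each $i$. Define

$$\xi_i^\pi(x)=\#\{y:\pi(i,y)<x\},\qquad D^\pi(i,y)=F_i(y)-H(\pi(i,y)).$$

On $\mathbb Z$ the functions $\xi_i^\pi$ are nondecreasing and have sum $x^*$. Moreover $\xi_i^\pi(X)\le y$ if and only if $X\le\pi(i,y)$. For a random schedule independent of $X$ we thus have

$$\sum_iW(\xi_i^\pi(X),F_i)=\|\mathbb ED^\pi\|_1 .$$

It suffices to make this quantity at most $\varepsilon$. Indeed, adding $x-x^*$ to $\xi_1^\pi$ and interpolating linearly then gives the required splitting. By the minimax theorem, it is enough to find, for each vector $r$ indexed by the jobs with $\|r\|_\infty\le1$, one schedule such that

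$$\langle r,D^\pi\rangle\ge-\varepsilon. \tag{5.2}$$

*Step 2: pooling.* Define weights by $\omega(i,0)=1$ and $\omega(i,y+1)=\beta_{i,y}\,\omega(i,y)$. For each $i$, draw the polygonal line whose successive segments have widths $\omega(i,y)$ and slopes $r(i,y)$. Let $p(i,y)$ be the slopes of its least concave majorant, and put

$$\Lambda(i,y)=\sum_{y'\le y}\omega(i,y')\big(p(i,y')-r(i,y')\big).$$

Then $p(i,\cdot)$ is nonincreasing with values in $[-1,1]$. We have $\Lambda\ge0$ and $\Lambda(i,N_i-1)=0$. If $\Lambda(i,y)>0$, then $p(i,y+1)=p(i,y)$.

Cut the sequence $(i,0),(i,1),\dots$ after each job at which $\Lambda$ vanishes. This gives blocks on which $p$ is constant. List the blocks of all the summands by decreasing value of $p$, breaking ties in lexicographic order. The result is a schedule $\pi$, and we write $D=D^\pi$.

If $\Lambda(i,y)>0$, then $\pi(i,y+1)=\pi(i,y)+1$, and (5.1) gives $D(i,y+1)\ge\beta_{i,y}D(i,y)$. Summation by parts yields

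$$\langle r-p,D\rangle=\sum_i\sum_{y\le N_i-2}\Lambda(i,y)\left(\frac{D(i,y+1)}{\omega(i,y+1)}-\frac{D(i,y)}{\omega(i,y)}\right)\ge0. \tag{5.3}$$

*Step 3: convex order.* Put

$$\varphi_i(y)=\sum_{y'<y}p(i,y'),\qquad k(x)=\sum_{j:\,\pi(j)<x}p(j)-|x-x^*| .$$

The linear interpolation of $k$ is concave and 1-Lipschitz. For $0\le x\le N$, $k(x)$ is the sum of the $x$ largest entries of $p$. Hence $\sum\varphi_i(y_i)\le k(\sum y_i)$, and $\sum\mathbb E\varphi_i(Y_i)\le\mathbb Ek(S)$ for $Y_i\sim F_i$. We also have

$$\mathbb E\varphi_i(Y_i)=\sum_yp(i,y)(1-F_i(y)),\qquad \mathbb Ek(X)=\sum_jp(j)\big(1-H(\pi(j))\big)-\mathbb E|X-X^*| .$$

Together with (2.1), these relations give

$$\langle p,D\rangle=\mathbb Ek(X)+\mathbb E|X-X^*|-\sum_i\mathbb E\varphi_i(Y_i)\ge-\varepsilon .$$

Adding (5.3) proves (5.2). $\square$

### Chord lemma

The proof applies total variation denoising (17) to both dual potentials of a transport problem. Its Step 1 is the usual comparison principle for that operation, which we prove for completeness. The notation $M(\psi)$ is that of the proof of Theorem 2.2.

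**Lemma 5.2.** *Let $f$ and $h$ be finitely supported probability functions on $\mathbb Z$, let $\psi:\mathbb Z\to\mathbb R$, and let $a<b$ be integers. Let $\psi^+$ be obtained by replacing $\psi$ on $[a,b]$ by its chord, and put $d=\psi^+-\psi$. Let $r\ge0$. Assume that for all integer intervals $I,J$ with $I-J\subset(a,b)$, there are uniform variables $X'$ on $I$ and $Y'$ on $J$ such that*

$$\mathbb Ed(X'-Y')\le2r\Big(\frac1{|I|}+\frac1{|J|}\Big). \tag{5.4}$$

*Then $M(\psi^+)\le M(\psi)+r\,(V(f)+V(h))$.*

*Proof.* Subtracting an affine function from $\psi$ changes $M(\psi)$ and $M(\psi^+)$ by the same amount. We may thus assume that $\psi(a)=\psi(b)=0$. Then $\psi^+=0$ and $\psi=-d$ on $[a,b]$.

Let $A$ and $B$ be finite integer intervals carrying $h$ and $f$. By linear programming duality there are functions $\chi$ on $A$ and $\varphi$ on $B$ with

$$\chi(x)-\varphi(y)\ge\psi(x-y),\qquad\sum\chi h-\sum\varphi f=M(\psi). \tag{5.5}$$

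Let $u$ on $A$ and $w$ on $B$ be the minimizers of

$$\tfrac12\sum(u-\chi)^2+r\sum|u(x+1)-u(x)|-r\big(u(\min A)+u(\max A)\big),$$

$$\tfrac12\sum(w-\varphi)^2+r\sum|w(y+1)-w(y)|+r\big(w(\min B)+w(\max B)\big),$$

where the increments are taken inside $A$ and inside $B$. Set $u=+\infty$ outside $A$ and $w=-\infty$ outside $B$. The optimality conditions provide numbers $R(x),R'(y)\in[-r,r]$ with

$$u(x)-\chi(x)=R(x)-R(x-1)\ \ (x\in A),\qquad w(y)-\varphi(y)=R'(y)-R'(y-1)\ \ (y\in B). \tag{5.6}$$

Here $R(x)=r$ if $u(x+1)>u(x)$, and $R(x)=-r$ if $u(x+1)<u(x)$. The same rule links $R'$ to $w$. By the choice of the boundary terms, these rules also hold at the ends of $A$ and $B$. Summation by parts gives

$$\sum uh-\sum wf\le M(\psi)+r\,(V(h)+V(f)).$$

It remains to prove that $u(x)-w(y)\ge\psi^+(x-y)$ on $A\times B$, since the left side above is then at least $M(\psi^+)$.

*Step 1: $u(y+z)-w(y)\ge\psi(z)$ for all $y$ and $z$.* Fix $z$, and suppose that $K=\{y_0,\dots,y_1\}$ is a maximal interval on which the inequality fails. Then $K\subset B$ and $K+z\subset A$.

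The function $u(\cdot+z)-w$ increases strictly from $y_1$ to $y_1+1$. So $u(\cdot+z)$ increases or $w$ decreases there, that is, $R(y_1+z)=r$ or $R'(y_1)=-r$. In both cases $R(y_1+z)\ge R'(y_1)$. In the same way $R(y_0-1+z)\le R'(y_0-1)$. Summing (5.6) over $K$, we get

$$\sum_{y\in K}\big(u(y+z)-w(y)\big)\ge\sum_{y\in K}\big(\chi(y+z)-\varphi(y)\big)\ge|K|\,\psi(z),$$

which is a contradiction.

*Step 2: $u(x)\ge w(y)$ when $a<x-y<b$.* Suppose that $u(x)<t<w(y)$. Let $I$ be the maximal interval containing $x$ on which $u<t$. Let $J$ be the maximal interval containing $y$ on which $w>t$.

By Step 1 with $z=a$ and $z=b$, the interval $I$ meets neither $J+a$ nor $J+b$. Since $y+a<x<y+b$, it lies strictly between them. Hence $I-J\subset(a,b)$.

By maximality of $I$ and $J$, (5.6) gives $\sum_I(u-\chi)=2r$ and $\sum_J(w-\varphi)=-2r$. For the variables $X',Y'$ of (5.4) it follows that

$$\mathbb E\chi(X')-\mathbb E\varphi(Y')<-\frac{2r}{|I|}-\frac{2r}{|J|}\le-\mathbb Ed(X'-Y')=\mathbb E\psi(X'-Y').$$

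This contradicts (5.5). $\square$
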